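\documentclass[a4paper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{prf}{{\indent\it Proof:}}{\hfill$\blacksquare$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks[3]
\begin{document}

\title{Age of Information: Optimal Sampling in a Non-Preemptive Two-Sensor System with Exponential Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines the minimum average age of information (AoI) of two sensors that observe one process and report over dedicated non-preemptive channels with exponential service times. The minimum is over all causal sampling policies with instantaneous feedback from both channels, so it also bounds every choice of arrival process and buffer. For arbitrary service rates, we characterize the minimum by integral equations and give an optimal policy. In it, a sensor joins a busy partner when the AoI reaches a threshold that depends on the time since the last sample. For a common rate $\mu$, the threshold is decreasing and the equations reduce to one explicit fixed-point problem. The minimum then lies between $1.179/\mu$ and $1.182/\mu$, so the known zero-wait value $5/(4\mu)$ can be improved by $5.4\%$ but not by $5.7\%$. Finally, adding a sensor of rate $\eps\to0$ to one of rate $1$ lowers the minimum by $(3+o(1))\eps^2\ln(1/\eps)$, whereas it lowers the zero-wait AoI by only $(4+o(1))\eps^2$.
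\end{abstract}

\begin{IEEEkeywords}
Age of information, parallel sensors, optimal sampling, lower bounds.
\end{IEEEkeywords}

\section{Introduction}
Remote monitoring and control depend on recent measurements. The age of information (AoI) quantifies this need: it is the time $\Delta(t)$ elapsed since the newest sample held by the monitor was taken \cite{kaul}.

For one non-preemptive channel, the minimum average AoI is known. Yates \cite{lazy} and Sun et al.\ \cite{sun} showed that the zero-wait (ZW) policy, which samples whenever the channel is free, is in general not optimal, and that the sensor should wait until the AoI reaches a threshold. With exponential service of rate $\mu$, this lowers the average AoI from $2/\mu$ to about $1.901/\mu$. Li, \.Ince and Uysal \cite{li} recently treated one channel with preemption through integral optimality equations.

With parallel channels, updates overtake one another. Bedewy, Sun and Shroff \cite{bedewy} studied how to schedule updates whose generation times are given. Yang et al.\ \cite{yang} computed the average AoI of two M/M/1/1 sensors that monitor the same process. For equal service rates, their formula tends to the ZW value $5/(4\mu)$ as the arrival rates grow. For rates $\mu_1,\mu_2$, Chen et al.\ \cite{chen} obtained the ZW value
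\begin{equation}\label{zw}
\Delta_{\rm ZW}=\frac{2(\mu_1^2+3\mu_1\mu_2+\mu_2^2)}{(\mu_1+\mu_2)^3}.
\end{equation}
The closest work on control is by Akar and Ulukus \cite{akar}, who analyzed a policy that freezes sampling after each transmission starts and also preempts obsolete updates. Freezing belongs to the class of policies considered here, while preemption, as in \cite{yang}, does not. The studies \cite{yang,chen,akar} evaluate particular policies. To our knowledge, neither the optimal policy nor the minimum AoI of this two-sensor system was known.

This paper asks how far the AoI in \cite{yang} can be lowered without changing the channels. We prove three results.
\begin{itemize}
\item For all service rates, we characterize the minimum, give a policy that attains it, and show that it is strictly below \eqref{zw} (Theorem~\ref{general}).
\item For equal rates, the optimal policy consists of one threshold and one decreasing curve (Theorem~\ref{equal}). The minimum lies in $[1.179/\mu,1.182/\mu]$, and a closed-form policy achieves at most $1.182/\mu$ (Corollary~\ref{number}).
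\item For a very slow second sensor, we find the exact leading term of its benefit. It exceeds the benefit under ZW by an unbounded factor (Theorem~\ref{slow}).
\end{itemize}
The main step is to split the AoI at the time stamps of the updates in service. The Bellman equation then reduces to equations for functions of one variable.

Section II states the model, and Section III derives the minimum average AoI. Section IV evaluates it for equal rates, and Section V concludes.

\section{System Model}
Two sensors sample the same process. Sensor $i\in\{1,2\}$ serves one update at a time and cannot interrupt it. The update is delivered at the next point of a Poisson process $N_i$ of rate $\mu_i$, with $N_1$ and $N_2$ independent. Throughout, $j=3-i$ and $M=\mu_1+\mu_2$. The monitor keeps the freshest sample it has received. At time $0$ both sensors are idle and $\Delta(0)=0$.

A \emph{policy} decides when an idle sensor takes a sample and starts to send it. Sampling times are stopping times of a filtration in which $N_1$ and $N_2$ are Poisson processes. A policy may therefore use the entire past of both sensors, as well as extra randomness. We study
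\begin{equation}
\Delta^*(\mu_1,\mu_2)=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\,\E\int_0^T\Delta(t)\,dt .
\end{equation}
Multiplying both rates by a constant divides $\Delta^*$ by that constant.

The system of \cite{yang} is the policy that samples at those Poisson arrivals which find the sensor idle. A buffer cannot help, because replacing a stored sample by a fresh one at the start of service never increases $\Delta(t)$. Hence $\Delta^*$ is a lower bound for every arrival process independent of the service times and every causal non-preemptive queueing discipline.

\section{Minimum Average Age of the Two-Sensor Status Update System}
We first set up test functions for the controlled system. We then treat arbitrary rates, equal rates, and a slow second sensor. The letter $C$ denotes a finite constant that may change from line to line.

\subsection{Test Functions for the Controlled System}
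The \emph{truncated age} of an update in service is the smaller of its age and $\Delta$. There are three kinds of states.
\begin{itemize}
\item $(0;a)$: both sensors are idle, and $\Delta=a$.
\item $(i;a,b)$: only sensor $i$ is busy, its update has truncated age $a$, and $\Delta=a+b$.
\item $(ji;a,b,c)$: both are busy and sensor $i$ sampled last. The truncated ages are $a$ at sensor $i$ and $a+b$ at sensor $j$, and $\Delta=a+b+c$.
\end{itemize}
In each case $a$ is the time since the last sample. In state $(i;a,b)$, the update in service will lower the AoI by $b$ if it is delivered next, and $b=0$ if it is obsolete. Between transitions, $a$ grows at unit rate while $b$ and $c$ are constant. Table~\ref{trans} lists the transitions.

\begin{table}[htbp]
\caption{Transitions of the controlled system.}\label{trans}
\centering
\begin{tabular}{llll}
\toprule
From & Event & Rate & To\\
\midrule
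$(0;a)$ & $i$ samples & controlled & $(i;0,a)$\\
$(i;a,b)$ & $j$ samples & controlled & $(ij;0,a,b)$\\
$(i;a,b)$ & $i$ delivers & $\mu_i$ & $(0;a)$\\
$(ji;a,b,c)$ & $i$ delivers & $\mu_i$ & $(j;a,0)$\\
$(ji;a,b,c)$ & $j$ delivers & $\mu_j$ & $(i;a,b)$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{test function} is a measurable function $V$ of the state that is locally Lipschitz in $a$ and satisfies $|V|\le C(1+\Delta)$. Put
\[
\A V=\partial_aV+\sum_{i\text{ busy}}\mu_i\big[V(\text{after $i$ delivers})-V\big].
\]
Relations involving derivatives are meant for almost every $a$. The following is the standard verification argument for piecewise deterministic processes; see \cite{davis}.

\begin{lemma}\label{verify}
Let $V$ be a test function and $g\in\mathbb R$.

(i) If no sampling transition decreases $V$, and $\Delta+\A V\ge g$ in all states, then $\Delta^*\ge g$.

(ii) If the samples of a given policy never increase $V$, and $\Delta+\A V\le g$ at almost all times under it, then its average AoI is at most $g$.
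\end{lemma}
\begin{prf}
Let $I=\E\int_0^T\Delta\,dt$, and let $V_T$ be the value of $V$ at time $T$. On $[0,T]$ the jumps of $V$ are bounded, so the compensated sum of its jumps at deliveries has mean zero. Hence $I+\E V_T-V(0;0)$ is at least $gT$ in case (i) and at most $gT$ in case (ii). The AoI grows at most at unit rate, so $\int_0^T\Delta\,dt\ge\Delta(T)^2/2$. Thus $|\E V_T|\le C(1+\sqrt{2I})$. Divide by $T$ and let $T\to\infty$.
\end{prf}

Given $g\in\mathbb R$ and Lipschitz functions $V_0,W_1,W_2$ on $[0,\infty)$, define
\begin{align}
V_i(a,b)=\min_{z\in[a,\infty]}\Big\{&\int_a^z e^{-\mu_i(t-a)}[t+b-g+\mu_iV_0(t)]\,dt\notag\\
&+e^{-\mu_i(z-a)}[b/M+W_j(z)]\Big\},\label{Vi}\\
U_i(a,b)=\int_a^\infty &e^{-M(t-a)}\big[t+b-g\notag\\
&+\mu_iV_j(t,0)+\mu_jV_i(t,b)\big]\,dt,\label{Ui}
\end{align}
and
\begin{align}
\phi_i(t)&=\tfrac{M}{\mu_j}\big[g-t-\mu_iV_0(t)+\mu_iW_j(t)-W_j'(t)\big],\label{phii}\\
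\gamma_i(a)&=\sup_{z>a}\frac{\int_a^ze^{-\mu_it}\phi_i(t)\,dt}{\int_a^ze^{-\mu_it}\,dt}.\label{gam}
\end{align}
The ratio \eqref{gam} has the form of a Gittins index \cite{gittins}. Differentiating the braces in \eqref{Vi} with respect to $z$ gives
\begin{align}
V_i(a,b)&=b/M+W_j(a)-R_i(a,b),\label{VR}\\
R_i(a,b)&=\frac{\mu_j}{M}\max_{z\in[a,\infty]}\int_a^ze^{-\mu_i(t-a)}[\phi_i(t)-b]\,dt.\label{Ri}
\end{align}
The function $R_i$ is continuous, nonnegative and nonincreasing in $b$. It vanishes exactly when $b\ge\gamma_i(a)$.

\begin{lemma}\label{build}
Let $V$ equal $V_0(a)$, $V_i(a,b)$ and $c/M+U_i(a,b)$ in the states $(0;a)$, $(i;a,b)$ and $(ji;a,b,c)$, respectively. Then $V$ is a test function with the following properties.

(i) $\Delta+\A V=g$ when both sensors are busy.

(ii) $\Delta+\A V\ge g$ in state $(i;a,b)$, with equality if $b<\gamma_i(a)$.

(iii) A sample in state $(i;a,b)$ changes $V$ by
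\[
R_i(a,b)+U_j(0,a)-W_j(a).
\]
\end{lemma}
\begin{prf}
Linear growth and the local Lipschitz property follow from \eqref{Ui}, \eqref{VR} and \eqref{Ri}. Part (i) follows by differentiating \eqref{Ui}, and part (iii) follows from \eqref{VR}. For (ii), let $F(z)=\frac{\mu_j}{M}\int_0^ze^{-\mu_it}[\phi_i(t)-b]\,dt$ and $\bar F(a)=\max_{z\in[a,\infty]}F(z)$. Then $R_i=e^{\mu_ia}(\bar F-F)$, and
\begin{align*}
\Delta+\A V-g&=\tfrac{\mu_j}{M}[b-\phi_i(a)]-\partial_aR_i+\mu_iR_i\\
&=-e^{\mu_ia}\bar F'(a).
\end{align*}
The function $\bar F$ is nonincreasing, and it is locally constant where $R_i>0$.
\end{prf}

\subsection{Minimum Average AoI for Arbitrary Service Rates}
\begin{thm}\label{general}
For all $\mu_1,\mu_2>0$, there exist $g$ and Lipschitz functions $V_0,W_1,W_2$ such that
\begin{align}
W_i(b)&=U_i(0,b),\qquad i=1,2,\label{eqW}\\
V_0(a)&=\min_{z\ge a,\ i\in\{1,2\}}\Big\{\int_a^z(t-g)\,dt+V_i(0,z)\Big\}.\label{eqV}
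\end{align}
For every such solution, $\Delta^*=g$ and the following policy is optimal.
\begin{itemize}
\item When both sensors are idle, sensor $i$ samples as soon as $V_i(0,\Delta)=V_0(\Delta)$. Ties go to sensor 1.
\item When only sensor $i$ is busy, sensor $j$ samples as soon as $\Delta\ge a+\gamma_i(a)$.
\end{itemize}
This policy leaves no sensor idle while $\Delta$ exceeds a certain finite level, and $\Delta^*<\Delta_{\rm ZW}$.
\end{thm}
\begin{prf}
Rescale time so that $M=1$.

\emph{Step 1: optimality.} Take a solution and the test function of Lemma~\ref{build}. By \eqref{eqV}, the function $V_0(a)+\int_0^a(t-g)\,dt$ is nondecreasing, and it is locally constant where $V_0(a)<\min_iV_i(0,a)$. So $\Delta+\A V\ge g$ in state $(0;a)$, with equality where the policy waits. A sample changes $V$ by $V_i(0,a)-V_0(a)\ge0$ or by $R_i(a,b)\ge0$. The policy samples on entering the closed sets where these changes vanish. Both parts of Lemma~\ref{verify} therefore apply.

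\emph{Step 2: existence.} Let $\Lambda=3+1/\min_i\mu_i$, and let $B$ be large. Let $\mathcal X$ be the set of triples $(V_0,W_1,W_2)$ of nondecreasing functions such that $V_0$ is $\Lambda$-Lipschitz, $-B\le V_0(0)\le0$, $W_i$ is $1/\mu_i$-Lipschitz, and $W_i(0)=0$. This set is convex, and it is compact under locally uniform convergence.

Fix a triple in $\mathcal X$. For each $z$, the braces in \eqref{Vi} are affine in $b$ with slope in $[1,1/\mu_i]$, and affine in $g$ with slope in $[-1/\mu_i,0]$. Hence
\begin{equation}\label{U00}
U_1(0,0)=U_2(0,0)=1-g+\sum_i\mu_j\!\int_0^\infty\! e^{-t}V_i(t,0)\,dt
\end{equation}
is continuous in $g$ with slope at most $-1$. Let $g$ be its unique zero. Since $V_i(t,0)\le W_j(t)\le t/\mu_j$, we have $g\le3$.

Let $\tilde W_i$ and $\tilde V_0$ be the right sides of \eqref{eqW} and \eqref{eqV}. Then $\tilde W_i(0)=0$, and the slopes of $\tilde W_i$ lie in $[1+\mu_j,1/\mu_i]$. Since $V_i(0,\cdot)$ is increasing and $g\le3$,
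\[
\tilde V_0(a)=\min_{0\le w\le3,\ i}\{(a-g)w+w^2/2+V_i(0,a+w)\}.
\]
So $\tilde V_0$ is nondecreasing and $\Lambda$-Lipschitz, and $\tilde V_0(0)\le V_i(0,0)\le0$. With $s=(-B-\tilde V_0(0))^+$, the triple $(\tilde V_0+s,\tilde W_1,\tilde W_2)$ lies in $\mathcal X$. This map of $\mathcal X$ into itself is continuous, because the exponential weights make the tails in \eqref{Vi} and \eqref{Ui} uniformly small and the slope of \eqref{U00} in $g$ is at most $-1$. The Schauder--Tychonoff theorem gives a fixed point.

It remains to show that $s=0$ at the fixed point. Suppose $s>0$, so that $V_0(0)=-B$. If $g<0$, then \eqref{Vi} gives $V_i\ge-B$. Hence $\tilde V_0(0)\ge-B$ and $s=0$, a contradiction. If $g\ge0$, the choice $z=\infty$ gives $V_i(t,0)\le C(1+t)-B$, with $C$ independent of $B$. Then \eqref{U00} gives $0\le1+2C-B$, which is false for large $B$.

\emph{Step 3: comparison with ZW.} Any solution has $W_1(0)=W_2(0)$. Subtracting a constant from all three functions, we may assume that $W_i(0)=0$, and then $V_0(0)\le0$. By \eqref{Ui} and \eqref{VR},
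\begin{equation}\label{Wrep}
W_i(b)=(1+\mu_j)b+\mu_j\!\int_0^\infty\! e^{-t}[R_i(t,0)-R_i(t,b)]\,dt.
\end{equation}
Thus $W_j(t)\le(1+\mu_i)t+C$. Also $V_0(t)\ge t-C$, because $V_i(0,z)\ge V_i(0,0)+z$. By \eqref{phii},
\[
\mu_j\phi_i(t)\le C-(1-\mu_i^2)t\le C-\mu_jt .
\]
So $a+\gamma_i(a)\le D$ for some $D<\infty$. Moreover, the minimum in \eqref{eqV} is attained at $z=a$ when $a\ge g$. Hence no sensor is left idle while $\Delta\ge\max\{D,g\}$.

Let $d_i=W_i'-1-\mu_j\ge0$. Letting $b\to\infty$ in \eqref{Wrep} gives $\int_0^\infty d_i=\mu_j\int_0^\infty e^{-t}R_i(t,0)\,dt$. Substituting \eqref{VR} in \eqref{U00} now yields
\[
g=2+2\mu_1\mu_2-\sum_i\int_0^\infty(1-\mu_ie^{-b})\,d_i(b)\,db,
\]
and $2+2\mu_1\mu_2=\Delta_{\rm ZW}$ when $M=1$. If $g=\Delta_{\rm ZW}$, then $d_1=d_2=0$. So $R_i(\cdot,0)=0$, and $\phi_i\le0$ almost everywhere. But then \eqref{phii} gives $\mu_j\phi_i(0+)\ge g-1-\mu_i>0$, a contradiction.
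\end{prf}

\subsection{Minimum Average AoI for Equal Service Rates}
Let $\mu_1=\mu_2=1$. For a common rate $\mu$, all times are divided by $\mu$. In this case the optimizations in \eqref{Vi} and \eqref{eqV} can be carried out explicitly.

Call $\theta:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is nonincreasing, $1$-Lipschitz and zero on $[2,\infty)$. For admissible $\theta$ and $g\in\mathbb R$, put
\[
p=1-e^{-\theta},\qquad \rho(t)=\max\{p(t),\,2g-1-2t\},
\]
and define
\begin{align}
\phi(a)&=2g-\tfrac32(1+a)+\int_a^\infty\!\rho+\tfrac12\int_0^a\!p^2-\tfrac12p(a)^2,\label{phi}\\
\beta&=\min\{t\ge0:\ p(t)+2t\ge2g-1\},\\
G&=\tfrac54-\int_0^\infty\big(1-\tfrac12e^{-2b}\big)p(b)^2\,db .\label{G}
\end{align}
Since $p(t)+2t$ is increasing, $\rho(t)$ equals $2g-1-2t$ for $t<\beta$ and $p(t)$ for $t\ge\beta$. Since $\rho\ge p$ and $-p'\le1-p$,
\begin{equation}\label{slope}
\phi'=-\tfrac32-\rho+\tfrac12p^2-pp'\le-\tfrac32-\tfrac12p^2\le-\tfrac32 .
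\end{equation}
Therefore
\[
\tilde\theta(b)=\min\{a\ge0:\ \phi(a)\le b\}
\]
is nonincreasing and $\frac23$-Lipschitz. Let $\Pi(\theta,g)$ be the following policy.
\begin{itemize}
\item When both sensors are idle, one of them samples as soon as $\Delta\ge\beta$.
\item When one is busy, the other samples as soon as $\Delta\ge a+\phi(a)$, or equivalently $a\ge\tilde\theta(b)$.
\end{itemize}
The next comparison principle turns one-sided approximate solutions into bounds on $\Delta^*$.

\begin{lemma}\label{compare}
Let $\theta$ be admissible.

(i) If $\tilde\theta\le\theta$ and $g\le G$, then $\Delta^*(1,1)\ge g$.

(ii) If $\tilde\theta\ge\theta$ and $g\ge G$, then $\Pi(\theta,g)$ has average AoI at most $g$.
\end{lemma}
\begin{prf}
Apply Lemma~\ref{build} with $W_1=W_2=W$, where
\[
W(a)=\tfrac14\int_0^a(3+p^2),\qquad V_0(a)=\tfrac a2-\tfrac12\int_a^\infty\rho .
\]
Then \eqref{phii} becomes $\phi_i=\phi$. By \eqref{slope}, $\gamma_i=\phi$ and
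\[
R_i(a,b)=\tfrac12\int_a^\infty e^{-(t-a)}(\phi(t)-b)^+dt .
\]
Let $\tilde p=1-e^{-\tilde\theta}$, and write $(\phi(t)-b)^+=\int_b^\infty\mathbf 1\{t<\tilde\theta(y)\}\,dy$. Using $\int_0^z(e^{-t}-e^{-2t})\,dt=\frac12(1-e^{-z})^2$, we obtain
\begin{equation}\label{Rint}
R_i(0,b)=\tfrac12\!\int_b^\infty\!\tilde p,\quad \int_0^\infty\! e^{-2t}R_i(t,b)\,dt=\tfrac14\!\int_b^\infty\!\tilde p^2 .
\end{equation}

In state $(0;a)$ we have $\Delta+\A V-g=\frac12[\rho(a)-(2g-1-2a)]$. This is nonnegative, and it is zero for $a<\beta$. A sample in this state changes $V$ by
\begin{equation}\label{jump1}
V_i(0,a)-V_0(a)=\tfrac12\int_a^\infty(\rho-\tilde p).
\end{equation}
Next, $2\int_0^\infty e^{-2t}W=\frac38+\frac14\int_0^\infty e^{-2t}p^2$. Hence \eqref{Ui}, \eqref{VR} and \eqref{Rint} give
\[
U_j(0,a)=\tfrac58-\tfrac g2+\tfrac{3a}4+\tfrac14\Big[\int_0^\infty\!(e^{-2t}p^2-\tilde p^2)-\int_a^\infty\!\tilde p^2\Big].
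\]
By Lemma~\ref{build}(iii), a sample in state $(i;a,b)$ changes $V$ by
\begin{equation}\label{jump2}
R_i(a,b)+\tfrac{G-g}2+\tfrac14\int_0^\infty\!(p^2-\tilde p^2)+\tfrac14\int_a^\infty\!(p^2-\tilde p^2).
\end{equation}

In case (i), both \eqref{jump1} and \eqref{jump2} are nonnegative, and Lemma~\ref{verify}(i) applies. In case (ii), $\Pi(\theta,g)$ waits only where $\Delta+\A V=g$. It samples in state $(0;a)$ only if $a\ge\beta$, and in state $(i;a,b)$ only if $R_i(a,b)=0$. There \eqref{jump1} and \eqref{jump2} are nonpositive, and Lemma~\ref{verify}(ii) applies.
\end{prf}

\begin{thm}\label{equal}
There exist an admissible $\theta$ and a number $g$ with $\tilde\theta=\theta$ and $g=G$. For every such pair, $\Pi(\theta,g)$ is optimal for $\mu_1=\mu_2=1$, and
\begin{equation}\label{main}
\Delta^*(\mu,\mu)=\frac{5}{4\mu}-\frac1\mu\int_0^\infty\!\Big(1-\frac{e^{-2b}}2\Big)\big(1-e^{-\theta(b)}\big)^2db .
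\end{equation}
The AoI threshold $a+\phi(a)$ is decreasing, with slope at most $-1/2$.
\end{thm}
\begin{prf}
By Lemma~\ref{compare} and \eqref{slope}, only existence remains. Let $\Theta$ be the set of admissible functions that are $\frac23$-Lipschitz. It is convex and compact in the supremum norm. For $\theta\in\Theta$, take $g=G\le5/4$ and form $\tilde\theta$. The map $\theta\mapsto\phi$ is continuous for uniform convergence, so $\theta\mapsto\tilde\theta$ is continuous by \eqref{slope}.

To see that $\tilde\theta\in\Theta$, it suffices to show $\phi(0)\le2$. Let $A=p(0)\le1-e^{-4/3}<3/4$. Since $p\le\theta$, we have $p(t)\le\bar p(t):=\min\{A,\frac23(2-t)^+\}$. Also $\bar p=A$ on $[0,3/4]$, so $\rho(t)\le\bar p(t)+(\frac32-A-2t)^+$. It follows that
\begin{align*}
\phi(0)&\le1+\big(2A-\tfrac34A^2\big)+\tfrac14\big(\tfrac32-A\big)^2-\tfrac12A^2\\
&=\tfrac{25}{16}+\tfrac54A-A^2\le\tfrac{125}{64}<2 .
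\end{align*}
Schauder's theorem now gives a fixed point.
\end{prf}

Thus the idle sensor keeps a spacing of $\theta(b)$ after the last sample. The spacing is longest when its partner carries an obsolete update, and it falls to zero as $b$ grows. A freezing rule \cite{akar}, by contrast, chooses the spacing without regard to $b$. Section IV proves the following enclosure of \eqref{main}.

\begin{corollary}\label{number}
For every $\mu>0$,
\[
1.179/\mu\le\Delta^*(\mu,\mu)\le1.182/\mu .
\]
\end{corollary}

\subsection{Minimum Average AoI with a Slow Redundant Sensor}
Let $\mu_1=1$ and $\mu_2=\eps$. By \eqref{zw}, $\Delta_{\rm ZW}=2-4\eps^2+O(\eps^3)$. Sensor 1 alone has minimum average AoI $1+\beta_0$, where $\beta_0\approx0.901$ solves $\beta_0^2=2e^{-\beta_0}$. It attains this by sampling as soon as it is idle and its previous sample is at least $\beta_0$ old \cite{lazy,sun}. As in the slow-server problem for delay \cite{lin}, the slow sensor is best kept for bad states. Here these are the unusually long services of sensor 1.

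\begin{thm}\label{slow}
As $\eps\to0$,
\[
\Delta^*(1,\eps)=1+\beta_0-3\eps^2\ln\tfrac1\eps+O\big(\eps^2\ln\ln\tfrac1\eps\big).
\]
\end{thm}
\begin{prf}
Put $\ell=\ln(1/\eps)$. Below, $S,S_1,S_2$ are independent exponential variables of mean $1$.

\emph{Upper bound.} Let $L=\ell-\ln\ell$. Sensor 1 follows its own optimal policy, and $\Delta_1(t)$ is the AoI that its updates alone would produce. Sensor 2 samples whenever it is idle at a moment when the update in service at sensor 1 reaches age $L$.

Let $\tau$ be such a moment. Sensor 1 delivers at $\tau+S_1$, samples at once, and delivers again at $\tau+S_1+S_2$. Until then, its delivered time stamps are at most $\tau-L$. Sensor 2 delivers at $\tau+Y$, where $Y$ is exponential of rate $\eps$. So $\Delta\le\Delta_1-L$ on $[\tau+Y,\tau+Z)$, where $Z=S_1+\min\{S_2,L\}$. This interval ends by the next sample of sensor 2. Its mean length is
\begin{align*}
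\E(Z-Y)^+&\ge\tfrac\eps2\E Z^2-\tfrac{\eps^2}6\E Z^3\\
&\ge\eps\big[3-(2+L)e^{-L}-4\eps\big].
\end{align*}

The samples of sensor 2 form a delayed renewal process. After it delivers, sensor 1 takes its next sample within mean time $2$. By Wald's identity, a service of sensor 1 then reaches age $L$ within mean time $e^L\E\max\{S,\beta_0\}\le2e^L$. The mean renewal interval is therefore at most $1/\eps+2+2e^L$. Since $e^{-L}=\eps\ell$, the renewal reward theorem shows that the average AoI is below $1+\beta_0$ by at least
\[
\frac{\eps^2L\,[3-O(\eps\ell^2)]}{1+2\eps+2/\ell}=3\eps^2\big[\ell-\ln\ell-O(1)\big].
\]

\emph{Lower bound.} Now let $L=\ell+\ln\ell$, with $\eps$ so small that $L\ge2$, $2L\eps\le1$ and $12\eps\le1$. Let $x$ and $y$ be the truncated ages at sensors 1 and 2. Let $\A_1$ be $\A$ without the delivery term of sensor 2. Put $\sigma=(\Delta-\beta_0)^+$ if sensor 1 is idle, and $\sigma=0$ otherwise. The test function has three parts.

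\emph{1) The single-sensor part.} Define
\[
f_0(z)=-\tfrac12[(\beta_0-z)^+]^2,\quad f_1(z)=z+1-\beta_0+\E f_0(z+S).
\]
The equation for $\beta_0$ gives $f_1(0)=0$. Hence $0\le f_1(z)-z\le1$. Also $f_1'(z)-f_1(z)+f_0(z)+z=\beta_0$. Let $h=\Delta+f_0(\Delta)$ if sensor 1 is idle, and $h=\Delta+f_1(x)$ otherwise. No sample decreases $h$, and
\begin{equation}\label{hdrift}
\Delta+\A_1h=1+\beta_0+\sigma .
\end{equation}
Let $\delta$ be the drop in $h$ at a delivery by sensor 2. If $y=\Delta$, then $\delta=0$. Otherwise $\delta\le\Delta-y+(x-y)^++1$ if sensor 1 is busy, and $\delta\le\Delta+1$ if it is idle.

\emph{2) The value of the slow update.} Put $P=0$ if sensor 2 is idle or $y=\Delta$. Otherwise put
\[
P=\begin{cases}
\Delta-y+1,&\text{sensor 1 busy, }x\le y,\\
\Delta-y+2(x-y)+8,&\text{sensor 1 busy, }x>y,\\
\Delta-y+1+3(2-\Delta)^+,&\text{sensor 1 idle.}
\end{cases}
\]
Whenever sensor 2 is busy,
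\begin{equation}\label{Pdrift}
\A_1P+\delta\le3\sigma .
\end{equation}
Indeed, the left side is zero if $y=\Delta$. A delivery by sensor 1 takes $P$ to $0$ in the first case and to at most $x-y+7$ in the second, so the left side is nonpositive in both. In the third case, if $\Delta<2$ then $\A_1P=-3$ and $\delta\le3$. If $\Delta\ge2$, then $\A_1P=0$ and $\delta\le3(\Delta-1)\le3\sigma$. A sample by sensor 1 does not increase $P$. A sample by sensor 2 raises it to at most $3\Delta+8$.

\emph{3) A correction for large ages.} Let $\alpha=1-1/L$ and
\[
\psi(z)=\int_{-\infty}^z\min\{1,e^{\alpha(t-L)}\}\,dt .
\]
Then $0\le\psi'\le\min\{1,\alpha\psi\}$ and $\psi(z)\ge z-L$. Moreover,
\[
\eta:=3L\psi(1)\le6Le^{2-L}=O(\eps).
\]
Let $\Phi=\psi(\Delta)+2L\psi(x)$, with $x=0$ while sensor 1 is idle. Samples leave $\Phi$ unchanged, and deliveries by sensor 2 do not increase it. If sensor 1 is busy, then
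\begin{align*}
\A_1\Phi&=\psi'(\Delta)+2L\psi'(x)+\psi(x)+2L\psi(0)-\Phi\\
&\le-\psi(\Delta)/L-\psi(x)+2L\psi(0)\le-\eps\Phi+\eta .
\end{align*}
If it is idle, then $\A_1\Phi+\eps\Phi\le2\psi(\Delta)+\psi(0)\le3\psi(1)+2\sigma$. So in all states
\begin{equation}\label{Phidrift}
\A_1\Phi+\eps\Phi\le\eta+2\sigma .
\end{equation}

Now take the test function $V=h-\eps\Psi$, where
\[
\Psi=P+3\Phi+\mathbf 1\{\text{sensor 2 idle}\}(3\Phi+3L+8).
\]
Since $\Phi+L\ge\Delta$, no sample increases $\Psi$, so no sample decreases $V$. A delivery by sensor 2 increases $\Psi$ by at most $3\Phi+3L+8$. By \eqref{hdrift}--\eqref{Phidrift}, the quantity $\Delta+\A V-1-\beta_0$ is at least
\[
\sigma-3\eps\sigma-3\eps(\eta+2\sigma)-\eps^2(3L+8)
\]
when sensor 2 is busy, and at least $\sigma-6\eps(\eta+2\sigma)$ when it is idle. Both expressions are at least $-3\eps^2L-O(\eps^2)$. Lemma~\ref{verify}(i) completes the proof.
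\end{prf}

\section{Numerical Results}
This section proves Corollary~\ref{number} by applying Lemma~\ref{compare} to two explicit functions. Only a few evaluations of elementary expressions are needed.

Take $p(b)=(A-kb)^+$ and $\theta=-\ln(1-p)$, with $g,A,k$ as in Table~\ref{cert}. Both choices are admissible, since $k<1-A$ and $A/k<2$. We have $\beta=(2g-1-A)/(2-k)$ and
\[
G=\frac54-\frac{A^3}{3k}+\frac{A(A-k)}4+\frac{k^2(1-e^{-2A/k})}8 .
\]
Let $a_1=-\ln(1-A)$. In both cases $\beta<a_1<A/k$. For $0\le a\le A/k$, \eqref{phi} reads
\begin{align}
k\phi(a)={}&k\big[2g-\tfrac32(1+a)\big]+\tfrac{1-k}2p(a)^2\notag\\
&+k\big(1-\tfrac k2\big)[(\beta-a)^+]^2+\tfrac16\big[A^3-p(a)^3\big].\label{cubic}
\end{align}
Put $Q(a)=1-e^{-a}-A+k\phi(a)$. For $0\le b\le A/k$, we have $\theta(b)\in[0,a_1]$ and $Q(\theta(b))=k[\phi(\theta(b))-b]$. Since $\phi$ is strictly decreasing, $Q\le0$ on $[0,a_1]$ implies $\tilde\theta\le\theta$. Likewise, $Q\ge0$ on $[0,a_1]$ implies $\tilde\theta\ge\theta$.

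\begin{table}[htbp]
\caption{The two choices in Lemma~\ref{compare}. The parameters $g,A,k$ are exact, and the other entries are rounded.}\label{cert}
\centering
\begin{tabular}{lcc}
\toprule
& Lower bound & Upper bound\\
\midrule
$g$ & $1.179$ & $1.182$\\
$A$ & $0.4759$ & $0.471$\\
$k$ & $0.36$ & $0.362$\\
\midrule
$\beta$ & $0.53787$ & $0.54518$\\
$G$ & $1.179039$ & $1.181788$\\
$Q'(\beta)$ & $-0.0067$ & $-0.0129$\\
$Q(0.3)$ & $-0.000159$ & \\
$Q'(0.3)$ & $-0.000019$ & \\
$Q(0)$ & & $0.00065$\\
$Q(a_1)$ & & $0.00055$\\
\bottomrule
\end{tabular}
\end{table}

Differentiation gives
\begin{align*}
Q'&=e^{-a}-\tfrac{3k}2-k(1-k)p-k(2-k)(\beta-a)^++\tfrac k2p^2,\\
Q''&=-e^{-a}+k^2(1-k-p)+k(2-k)\mathbf 1\{a<\beta\}.
\end{align*}
On $[0,\beta]$ the function $Q'$ is convex, as $Q'''=e^{-a}+k^3$. On $[\beta,a_1]$ it is decreasing, as $Q''\le A-1+k^2<0$. Since $Q'(\beta)<0$, the set $\{Q'\le0\}$ is an interval that ends at $a_1$. Thus $Q$ is unimodal on $[0,a_1]$.

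For the lower bound, $Q'(0.3)<0$, so the maximum of $Q$ lies in $[0,0.3]$. There $Q''\le-e^{-0.3}+0.68<0$, so $Q\le Q(0.3)+0.3|Q'(0.3)|<0$. Since $g\le G$, Lemma~\ref{compare}(i) gives $\Delta^*(1,1)\ge1.179$.

For the upper bound, unimodality gives $Q\ge\min\{Q(0),Q(a_1)\}>0$. Since $g\ge G$, Lemma~\ref{compare}(ii) shows that $\Pi(\theta,g)$ has average AoI at most $1.182$. This proves Corollary~\ref{number}.

The second choice gives a closed-form policy within $0.26\%$ of the optimum. When both sensors are idle, it waits until $\Delta\ge\beta\approx0.545$. When one is busy, its AoI threshold $a+\phi(a)$, given by \eqref{cubic}, is about $1.30$, $1.02$, $0.81$ and $0.66$ at $a=0$, $0.2$, $0.4$ and $0.6$, respectively.

\section{Conclusion}
We characterized the minimum average AoI of two non-preemptive sensors with exponential service, over all causal sampling policies. For equal rates, one threshold and one decreasing curve are optimal, and the largest possible improvement on the value $5/(4\mu)$ of \cite{yang} lies between $5.4\%$ and $5.7\%$. For a very slow second sensor, optimal sampling increases the benefit of redundancy by a logarithmic factor over ZW. For unequal rates, we have not shown that the thresholds of Theorem~\ref{general} are monotone, or that the faster sensor should always sample first.

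\end{document}
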